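\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\K}{\mathsf{K}}
\newcommand{\HK}{\mathcal{H}_{\K}}
\newcommand{\Ni}{\mathcal{N}_{\infty}}
\newcommand{\Znu}{\mathbf{z}^{\nu}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{A Variational Proof of the Error Bounds for Nystr\"om Subsampling\\ under Covariate Shift in the Misspecified Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the error bounds of Myleiko, Solodky and Semenov for regularized Nystr\"om subsampling under covariate shift, when the regression function need not belong to the reproducing kernel Hilbert space. The estimator is treated as a Galerkin solution, and its equation is tested with a single function. This covers known and estimated Radon--Nikodym derivatives at once. Beyond basic Hilbert space theory, only the inequalities of Golden--Thompson and McDiarmid are used. The resulting bounds are slightly sharper than the original ones.
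\end{abstract}

\section{Introduction}

Our purpose is to simplify the error analysis of importance-weighted Nystr\"om regression for regression functions of low smoothness.

Under covariate shift, a predictor is trained on one input distribution and evaluated on another. The usual correction weights each observation by the Radon--Nikodym derivative $\beta$ of the second distribution with respect to the first. For large samples, the cost of the kernel method is reduced by seeking the solution in the span of a few randomly chosen kernel sections.

Without shift, this method was analysed by Rudi, Camoriano and Rosasco \cite{RCR}, and in the misspecified case by Lu, Math\'e and Pereverzyev Jr.\ \cite{LMP}; see \cite{WW} for recent results on general spectral algorithms. Well-specified problems with shift were treated in \cite{DWDR}. Myleiko, Solodky and Semenov \cite{MSS} combined shift, subsampling and misspecification. Their Theorem 4.3 concerns a known $\beta$, and their Theorem 5.4 an estimated one. As in \cite{LMP}, they split the error into three terms and bound these by products of operator norms. The factors are controlled by a second-order resolvent identity, the Cordes inequality, a perturbation bound for operator monotone functions and a projection bound from \cite{RCR}. The stochastic estimates are carried out separately for the two theorems.

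We use none of these tools. In the energy norm of the Tikhonov functional, one sampling lemma shows both that the empirical problem is coercive and that little is lost by subsampling. Both theorems then follow from the single identity (\ref{key}). The sampling lemma is proved in full.

The ingredients have well-known origins. Testing a perturbed Galerkin equation is the argument behind the lemmas of C\'ea and Strang \cite{Cia}. Norm equivalence is the basis of the least-squares theory in \cite{CDL,CM}. Centering the residual at the Tikhonov approximant is used in \cite{SZ}, and comparison with a projected solution in \cite{DDMR}. Estimates (\ref{iso}) and (\ref{nys}) are versions of Lemmas 5 and 6 of \cite{RCR}. The sampling lemma is a known type of operator Bernstein bound, which we prove by the method of \cite{AW,Oli} with the dimension-free device of \cite{HKZ}. Our contribution is the reduction of the theorems of \cite{MSS} to these few steps.

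Section 2 describes the problem and Section 3 collects the auxiliary statements. Sections 4 and 5 treat known and unknown $\beta$, respectively. The coefficient $\overline C$ in \cite[Theorem 5.4]{MSS} is left unspecified there, and Section 5 makes it precise. The lemmas are proved in Appendix A. Appendix B contains two complements that the main argument does not need.

\section{Problem Settings}

Let $X\subset\mathbb R^d$ carry probability measures $\rho_S$ and $\rho_T$ with $d\rho_T=\beta\,d\rho_S$ and $0\le\beta\le b_0$. Necessarily $b_0\ge1$. In both domains the output has the conditional law $\rho(y|x)$, and $|y|\le y_0$. We observe i.i.d.\ pairs $(x_i,y_i)$, $i\le n$, with law $\rho(y|x)\rho_S(x)$, and i.i.d.\ points $x_j'$, $j\le m$, with law $\rho_T$. The function $f_q(x)=\int y\,d\rho(y|x)$ is to be approximated in the norm $\|\cdot\|_\rho$ of $L_{2,\rho_T}$.

Let $\K$ be a continuous positive definite kernel with $\K(x,x)\le\kappa$. Its reproducing kernel Hilbert space $\HK$ is separable, and $|h(x)|\le\sqrt\kappa\,\|h\|_\K$. We write $J_T,J_S$ for the inclusions of $\HK$ into $L_{2,\rho_T},L_{2,\rho_S}$, and fix $l\ge\max\{\|J_T\|^2,\|J_S\|^2\}$.

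\medskip\noindent\textbf{Source condition.}
Let $\mathcal F$ consist of the continuous, strictly increasing functions $\varphi$ on $[0,l]$ with $\varphi(0)=0$ and $\varphi^2$ concave. Since $\varphi^2(t)$ increases and $\varphi^2(t)/t$ does not,
\begin{equation}\label{index}
\frac{\varphi^2(t)}{\lambda+t}\le\frac{\varphi^2(\lambda)}{\lambda},\qquad
\frac{\varphi^2(l)}{l}\le\frac{\varphi^2(\lambda)}{\lambda}
\qquad(0\le t\le l,\ 0<\lambda\le l).
\end{equation}

\medskip\noindent\textbf{Nystr\"om subsampling.}
Choose $|\Znu|$ inputs uniformly without replacement from each of the two samples. The chosen target points are again i.i.d.\ with law $\rho_T$. Let $V$ be the span of the sections $\K(\cdot,x)$ at all chosen points, and $P$ the orthogonal projection of $\HK$ onto $V$. Put $Sh=(h(x_i))_{i\le n}$, $S^*c=\frac1n\sum_ic_i\K(\cdot,x_i)$ and $\overline y=(y_i)_{i\le n}$. For real weights $W=\operatorname{diag}(w_1,\dots,w_n)$, the estimator is
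\begin{equation}\label{est}
f^w=(\lambda I+PS^*WSP)^{-1}PS^*W\overline y .
\end{equation}
The operator being inverted equals $\lambda I$ on $V^\perp$. On $V$ it represents the form
\[
a_w(u,h)=\frac1n\sum_{i=1}^nw_iu(x_i)h(x_i)+\lambda\langle u,h\rangle_\K .
\]
So if $a_w$ is positive definite, then $f^w$ is well defined, belongs to $V$, and satisfies
\begin{equation}\label{gal}
a_w(f^w,h)=\frac1n\sum_{i=1}^nw_iy_ih(x_i),\qquad h\in V.
\end{equation}
When $w_i=\beta(x_i)$ we write $a_\beta$ and $f^\beta$.

\medskip\noindent\textbf{Energy norm and effective dimension.}
We equip $\HK$ with the equivalent inner product
\[
\langle u,h\rangle_\lambda=\langle J_Tu,J_Th\rangle_\rho+\lambda\langle u,h\rangle_\K .
\]
For $k_x=(\lambda I+J_T^*J_T)^{-1}\K(\cdot,x)$ we have $h(x)=\langle h,k_x\rangle_\lambda$. Hence
\begin{equation}\label{sup}
h(x)^2\le\Ni(\lambda)\|h\|_\lambda^2,\quad\text{where}\quad
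\Ni(\lambda):=\sup_x\|k_x\|_\lambda^2=\sup_x\langle\K(\cdot,x),k_x\rangle_\K\le\frac\kappa\lambda .
\end{equation}

\section{Auxiliary statements and assumptions}

The assumptions are those of \cite{MSS}.

\begin{assumption}\label{Af}
$f_q=\varphi(J_TJ_T^*)\mu_q$ with $\varphi\in\mathcal F$ and $\|\mu_q\|_\rho\le\overline\varkappa$.
\end{assumption}

\begin{assumption}\label{AK}
There is $\zeta\in\mathcal F$ such that, for every $x\in X$, $\K(\cdot,x)=\zeta(J_T^*J_T)\mu_x$ with $\|\mu_x\|_\K\le\hat\varkappa$.
\end{assumption}

The letter $C$ stands for constants independent of $\lambda$, $\delta$ and all sample sizes. As in \cite{MSS}, the parameters satisfy
\begin{equation}\label{par}
|\Znu|\ge C_0\,\Ni(\lambda)\log\frac1\lambda\log\frac1\delta,\qquad
\frac{C_0}n\log\frac n\delta\le\lambda\le l,
\end{equation}
with a sufficiently large constant $C_0$. We take $0<\delta\le\frac12$, since the first condition degenerates as $\delta\to1$; for larger $\delta$ one uses the case $\delta=\frac12$. We abbreviate $L=\log\frac2\delta\ge1$.

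Let $f_\lambda=J_T^*(\lambda I+J_TJ_T^*)^{-1}f_q$. Then $f_q-J_Tf_\lambda=\lambda(\lambda I+J_TJ_T^*)^{-1}f_q$, so that $J_T^*(f_q-J_Tf_\lambda)=\lambda f_\lambda$. The two assumptions and (\ref{index}) give
\begin{gather}
\|f_q-J_Tf_\lambda\|_\rho^2+\lambda\|f_\lambda\|_\K^2
=\lambda\langle(\lambda I+J_TJ_T^*)^{-1}f_q,f_q\rangle_\rho\le\overline\varkappa^2\varphi^2(\lambda),\label{bias}\\
y_0+\sqrt\kappa\,\|f_\lambda\|_\K\le C\varphi(\lambda)/\sqrt\lambda,\label{size}\\
\Ni(\lambda)\le\hat\varkappa^2\zeta^2(\lambda)/\lambda.\label{dim}
\end{gather}

We use two classical inequalities. The Golden--Thompson inequality \cite[Section IX.3]{Bha} states that $\tr e^{G+H}\le\tr(e^Ge^H)$ for real symmetric matrices $G,H$. The second concerns i.i.d.\ vectors $\xi_i$ in a separable Hilbert space with $\|\xi_i\|\le D$: with probability at least $1-\delta$,
\begin{equation}\label{hoef}
\Big\|\frac1n\sum_{i=1}^n\xi_i-\E\xi_1\Big\|\le\frac D{\sqrt n}\Big(1+\sqrt{2\log(1/\delta)}\Big).
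\end{equation}
This is McDiarmid's inequality \cite{McD} applied to the left-hand side, which has mean at most $D/\sqrt n$ and changes by at most $2D/n$ when one vector is replaced.

\begin{lemma}\label{samp}
Let $\xi_1,\dots,\xi_s$ be i.i.d.\ vectors in a separable Hilbert space with $\|\xi_i\|^2\le R$ and $A:=\E\,\xi_1\otimes\xi_1\le I$. If $s\ge32R\log\frac{2R+5}\delta$, then $\|\frac1s\sum_i\xi_i\otimes\xi_i-A\|\le\frac12$ with probability at least $1-\delta$.
\end{lemma}

The next lemma contains everything we need to know about the samples. Denote the empirical residual of $f_\lambda$ by
\[
\Delta(h)=\frac1n\sum_{i=1}^n\beta(x_i)\big(y_i-f_\lambda(x_i)\big)h(x_i)-\lambda\langle f_\lambda,h\rangle_\K .
\]

\begin{lemma}\label{event}
Under Assumption \ref{Af} and (\ref{par}), with probability at least $1-\frac34\delta$, the following hold for all $u,h\in\HK$ and all $v\in\HK$ with $Pv=0$:
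\begin{align}
|a_\beta(u,h)-\langle u,h\rangle_\lambda|&\le\tfrac12\|u\|_\lambda\|h\|_\lambda,\label{iso}\\
\|v\|_\lambda^2&\le C\lambda\|v\|_\K^2,\label{nys}\\
|\Delta(h)|&\le C\varphi(\lambda)\sqrt{\frac{\Ni(\lambda)L}{\lambda n}}\;\|h\|_\lambda.\label{res}
\end{align}
\end{lemma}

Both lemmas are proved in Appendix A.

\section{Accuracy estimate of the Nystr\"om subsampling}

The following statement is deterministic, so the weights may depend on the data in any way.

\begin{proposition}\label{main}
Let Assumption \ref{Af} and (\ref{iso})--(\ref{res}) hold, and put $\varepsilon=\max_i|w_i-\beta(x_i)|$. Suppose that either
\begin{itemize}
\item[(a)] $S^*WS\ge0$, in which case set $\Gamma=1+\varepsilon^2\Ni(\lambda)/\lambda$; or
\item[(b)] $\varepsilon\Ni(\lambda)\le\frac14$, in which case set $\Gamma=1$.
\end{itemize}
Then $f^w$ is well defined and
\[
\|f_q-J_Tf^w\|_\rho\le C\,\Gamma\,\Phi,\qquad
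\Phi:=\varphi(\lambda)\bigg(1+\Big(\varepsilon+\sqrt{\frac Ln}\Big)\sqrt{\frac{\Ni(\lambda)}\lambda}\bigg).
\]
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{coer}
\|h\|_\lambda^2\le C\,\Gamma\,a_w(h,h),\qquad h\in\HK .
\end{equation}
By (\ref{iso}),
\[
\tfrac12\|h\|_\lambda^2\le a_\beta(h,h)\le a_w(h,h)+\varepsilon\sup_xh(x)^2 .
\]
If $\varepsilon\Ni(\lambda)\le\frac14$, the last term is at most $\frac14\|h\|_\lambda^2$ by (\ref{sup}). Otherwise we are in case (a), where $\sup_xh(x)^2\le\kappa\|h\|_\K^2\le\kappa\,a_w(h,h)/\lambda$, and also $\varepsilon\le4\varepsilon^2\Ni(\lambda)$. Either way (\ref{coer}) follows, and $f^w$ is well defined.

Now put $v=f_\lambda-Pf_\lambda$ and $h=f^w-Pf_\lambda\in V$. Subtracting $a_w(Pf_\lambda,h)$ from both sides of (\ref{gal}) gives
\begin{equation}\label{key}
a_w(h,h)=\Delta(h)+a_\beta(v,h)+\frac1n\sum_{i=1}^n\big(w_i-\beta(x_i)\big)\big(y_i-(Pf_\lambda)(x_i)\big)h(x_i).
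\end{equation}
The first term is bounded by (\ref{res}). Since $\|v\|_\K\le\|f_\lambda\|_\K$, estimates (\ref{nys}) and (\ref{bias}) give $\|v\|_\lambda\le C\varphi(\lambda)$. So by (\ref{iso}) the second term is at most $C\varphi(\lambda)\|h\|_\lambda$. Since $\|Pf_\lambda\|_\K\le\|f_\lambda\|_\K$, estimates (\ref{size}) and (\ref{sup}) bound the third term by $C\varepsilon\varphi(\lambda)\sqrt{\Ni(\lambda)/\lambda}\,\|h\|_\lambda$.

Thus $a_w(h,h)\le C\Phi\|h\|_\lambda$, and (\ref{coer}) yields $\|h\|_\lambda\le C\Gamma\Phi$. As $f_\lambda-f^w=v-h$, we conclude from (\ref{bias}) that
\[
\|f_q-J_Tf^w\|_\rho\le\|f_q-J_Tf_\lambda\|_\rho+\|v\|_\lambda+\|h\|_\lambda\le C\Gamma\Phi.\qedhere
\]
\end{proof}

\begin{theorem}\label{known}
Under Assumptions \ref{Af}, \ref{AK} and (\ref{par}), with probability at least $1-\delta$,
\[
\|f_q-J_Tf^\beta\|_\rho\le C\varphi(\lambda)\bigg(1+\frac{\zeta(\lambda)}\lambda\sqrt{\frac{\log(2/\delta)}n}\bigg).
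\]
\end{theorem}

\begin{proof}
Combine Lemma \ref{event}, Proposition \ref{main}(b) with $\varepsilon=0$, and (\ref{dim}).
\end{proof}

This implies \cite[Theorem 4.3]{MSS}, whose bound is $C\varphi(\lambda)\big(1+\frac{\zeta(\lambda)}\lambda(n^{-1/2}+m^{-1/2})\big)\log\frac2\delta$. The additional restriction $\lambda>\lambda^*$ imposed there is not needed.

\section{The case of an unknown Radon--Nikodym derivative}

\subsection{Main result}

Now let $w_i=\tilde\beta(x_i)$, where $\tilde\beta\in\HK$ is computed from $N$ source points and $M$ target points. Put
\[
E_\beta=\|\beta-\tilde\beta\|_\K,\qquad
\theta_{\psi,\zeta}(t)=\frac{t\psi(t)}{\zeta(t)},\qquad
\alpha=\theta_{\psi,\zeta}^{-1}\Big(\frac1{\sqrt N}+\frac1{\sqrt M}\Big),
\]
where $\psi$ describes the smoothness of $\beta$:

\begin{assumption}\label{Ab}
$\beta=\psi(J_S^*J_S)\mu_\beta$ with $\psi\in\mathcal F$ and $\|\mu_\beta\|_\K\le\tilde\varkappa$.
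\end{assumption}

In \cite{MSS} the approximation $\tilde\beta$ is an input, taken from \cite[Corollary 4.4]{MS} together with the guarantee that, with probability at least $1-\delta'$,
\begin{equation}\label{Eb}
E_\beta\le C\psi(\alpha)\log^2\frac2{\delta'} .
\end{equation}
We allow any $\tilde\beta$ that has this property for $\delta'=\delta/4$. For completeness, Appendix B derives (\ref{Eb}) for the standard estimator.

\begin{theorem}\label{unknown}
Let Assumptions \ref{Af}, \ref{AK}, \ref{Ab} and (\ref{par}) hold, and let $\tilde\beta$ be as above. Then, with probability at least $1-\delta$, the bound
\begin{equation}\label{final}
\|f_q-J_Tf^w\|_\rho\le\overline C\bigg(1+\Big[\psi(\alpha)+\frac1{\sqrt n}\Big]\frac{\zeta(\lambda)}\lambda\bigg)\varphi(\lambda)\log^2\frac2\delta
\end{equation}
holds in each of the following cases:
\begin{itemize}
\item[(a)] for arbitrary $M,N$, with $\overline C=C\big(1+E_\beta^2\,\Ni(\lambda)/\lambda\big)$, whenever $S^*WS\ge0$;
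\item[(b)] for weights of any sign, with $\overline C=C$, whenever $M,N$ are so large that
\begin{equation}\label{large}
\psi(\alpha)\,\frac{\zeta^2(\lambda)}\lambda\log^2\frac2\delta\le c,
\end{equation}
where $c>0$ is a sufficiently small constant.
\end{itemize}
\end{theorem}

\begin{proof}
With probability at least $1-\delta$, the conclusions of Lemma \ref{event} hold together with (\ref{Eb}) for $\delta'=\delta/4$. Then $\varepsilon\le\sqrt\kappa E_\beta\le C\psi(\alpha)L^2$. By (\ref{dim}), condition (\ref{large}) implies $\varepsilon\Ni(\lambda)\le\frac14$. Both claims now follow from Proposition \ref{main} and (\ref{dim}).
\end{proof}

\subsection{The coefficient $\overline C$ and the parameter choice}

Theorem 5.4 of \cite{MSS} is (\ref{final}) with $n^{-1/2}+m^{-1/2}$ in place of $n^{-1/2}$. In the derivation given there, $\overline C$ absorbs a factor
\[
\overline{\mathcal D}^\lambda_{m,n}\ge\Big(E_\beta\sqrt{\Ni(\lambda)/\lambda}\,L+\tfrac12\Big)^2+\tfrac34\ge1+E_\beta^2\,\Ni(\lambda)/\lambda ,
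\]
and $S^*WS$ is tacitly treated as non-negative (see Lemma 5.1 there and its proof). Part (a) therefore gives that theorem on the whole range (\ref{par}), with a coefficient that is no larger up to a constant. Non-negativity can always be enforced by replacing $w_i$ with $\max\{w_i,0\}$, which does not increase $\varepsilon$.

Part (b) gives the theorem with a true constant. Condition (\ref{large}) quantifies the informal standing assumption of \cite[Section 5]{MSS} that $M,N$ are much larger than $m,n$. Indeed, (\ref{par}) implies $L^2/\lambda\le Cn^2$, so (\ref{large}) holds for all admissible $\lambda,\delta$ once $M,N$ are large enough in terms of $n$. Some such proviso is necessary: Appendix B shows that, for fixed $M,N$, no constant $\overline C$ need exist, even if the weights are non-negative.

\begin{corollary}
In Theorem \ref{unknown}, let $\lambda/\zeta(\lambda)=\psi(\alpha)+n^{-1/2}+m^{-1/2}$. Then the error is at most $2\overline C\varphi(\lambda)L^2$, and (\ref{large}) holds as soon as $\zeta(\lambda)L^2\le c$. For $\varphi(t)=t^\gamma$, $\psi(t)=t^\eta$, $\zeta(t)=t^r$ with $\gamma,\eta,r\in(0,\frac12]$, this reads
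\[
\|f_q-J_Tf^w\|_\rho\le2\overline C\bigg[\Big(\frac1{\sqrt N}+\frac1{\sqrt M}\Big)^{\frac\eta{1+\eta-r}}+\frac1{\sqrt n}+\frac1{\sqrt m}\bigg]^{\frac\gamma{1-r}}\log^2\frac2\delta .
\]
\end{corollary}

\begin{proof}
We have $[\psi(\alpha)+n^{-1/2}]\zeta(\lambda)/\lambda\le1$. In the power scale, $\theta_{\psi,\zeta}(t)=t^{1+\eta-r}$ and $\lambda/\zeta(\lambda)=\lambda^{1-r}$.
\end{proof}

\begin{remark}
This is the parameter choice of \cite{MSS}. With it and with $\delta$ fixed, (\ref{large}) holds for all sufficiently large $n,m,N,M$, whatever their relative sizes.
\end{remark}

\section{Conclusions}

The three terms of (\ref{key}) are the effects of sampling, of subsampling and of the error in the weights. In the energy norm each is bounded directly, and this proves both theorems of \cite{MSS}. The index functions enter only through the scalar inequalities (\ref{index}). The size $m$ of the target sample matters only through $|\Znu|\le m$.

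\appendix
\section{Appendix. Proof of Auxiliary Statements}

\noindent\textbf{Proof of Lemma \ref{samp}.}
We may assume that the dimension is finite. Indeed, projecting onto the first vectors of an orthonormal basis preserves the hypotheses, and the norms of the compressions of an operator increase to its norm.

Fix a sign and put $Y_i=\pm(\xi_i\otimes\xi_i-A)$ and $Z_i=(Y_i-A/4)/(4R)$. We have $\tr A\le R$, $Y_i\le RI$, $\E Y_i=0$ and $\E Y_i^2\le RA-A^2$. Hence
\[
Z_i\le I,\qquad \E Z_i=-\frac A{16R},\qquad \E Z_i^2=\frac{\E Y_i^2+A^2/16}{16R^2}\le\frac A{16R}.
\]
Since $e^t\le1+t+t^2$ for $t\le1$, it follows that $\E e^{Z_i}\le I$. For $\Sigma_j=Z_1+\dots+Z_j$, the Golden--Thompson inequality and independence give
\[
\E\tr e^{\Sigma_j}\le\E\tr\big(e^{\Sigma_{j-1}}\,\E e^{Z_j}\big)\le\E\tr e^{\Sigma_{j-1}}\le\dots\le\tr I .
\]
Put $g(t)=e^t-1-t\ge0$ and $\tau=s/(16R)$. Then $\E\tr g(\Sigma_s)\le-\E\tr\Sigma_s=\tau\tr A\le\tau R$.

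If $\frac1s\sum_iY_i$ has an eigenvalue above $\frac12$, then $\Sigma_s$ has one above $\tau$, because $A\le I$. By Markov's inequality this has probability at most $\tau R/g(\tau)$. Now $\tau\ge2\log\frac{2R+5}\delta>3$, and $g(\tau)\ge\tau e^{\tau/2}$ for $\tau\ge3$. So the probability is at most $Re^{-\tau/2}\le\delta/2$ for each of the two signs.\qed

\medskip\noindent\textbf{Proof of Lemma \ref{event}.}
We work in $(\HK,\langle\cdot,\cdot\rangle_\lambda)$ and show that each estimate fails with probability at most $\delta/4$. Consider the random vectors $\sqrt{\beta(x)}\,k_x$ with $x\sim\rho_S$, and $k_x$ with $x\sim\rho_T$. Both have squared norm at most $R=b_0\Ni(\lambda)\le b_0\kappa/\lambda$. Both have the second moment operator $A$ given by $\langle Au,h\rangle_\lambda=\langle J_Tu,J_Th\rangle_\rho$, so $A\le I$. Lemma \ref{samp} at level $\delta/4$ requires $s_0=32R\log\frac{8R+20}\delta$ points.

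\emph{Estimate (\ref{iso}).} For $C_0\ge192b_0\kappa$, condition (\ref{par}) gives $R\le n/(192\log\frac n\delta)\le n$. Hence $s_0\le32R\log\frac{28n}\delta\le192R\log\frac n\delta\le n$. The conclusion of Lemma \ref{samp} for $\xi_i=\sqrt{\beta(x_i)}\,k_{x_i}$ is exactly (\ref{iso}).

\emph{Estimate (\ref{nys}).} For $\lambda>\frac12$ it follows from $\|v\|_\lambda^2\le(\kappa+\lambda)\|v\|_\K^2$. For $\lambda\le\frac12$ we have $s_0\le C\Ni(\lambda)\log\frac1\lambda\log\frac1\delta\le|\Znu|$ if $C_0$ is large. So Lemma \ref{samp} applies to the vectors $k_x$ at the chosen target points. If $Pv=0$, then $v$ vanishes at these points, and therefore $\|J_Tv\|_\rho^2\le\frac12\|v\|_\lambda^2$. This means $\|v\|_\lambda^2\le2\lambda\|v\|_\K^2$.

\emph{Estimate (\ref{res}).} Take $\xi_i=\beta(x_i)(y_i-f_\lambda(x_i))k_{x_i}$. Then
\[
\langle\E\xi_1,h\rangle_\lambda=\langle f_q-J_Tf_\lambda,J_Th\rangle_\rho=\lambda\langle f_\lambda,h\rangle_\K ,
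\]
so $\Delta(h)=\langle\frac1n\sum_i\xi_i-\E\xi_1,h\rangle_\lambda$. By (\ref{size}), $\|\xi_i\|_\lambda\le C\varphi(\lambda)\sqrt{\Ni(\lambda)/\lambda}$. It remains to apply (\ref{hoef}).\qed

\section{Appendix. Complements on Estimated Weights}

Let $\tilde x_i\sim\rho_S$, $i\le N$, and $\tilde x_j'\sim\rho_T$, $j\le M$, be the auxiliary samples. Let $\tilde V$ be a Nystr\"om space built from them, with projection $\tilde P$. The least-squares estimator of $\beta$ \cite{KSS,NZP}, restricted to $\tilde V$, is the solution $\tilde\beta\in\tilde V$ of
\begin{equation}\label{kulsif}
a(\tilde\beta,h):=\frac1N\sum_i\tilde\beta(\tilde x_i)h(\tilde x_i)+\alpha\langle\tilde\beta,h\rangle_\K=\frac1M\sum_jh(\tilde x_j'),\qquad h\in\tilde V.
\end{equation}

\noindent\textbf{Accuracy of the weights.}
\emph{Let Assumptions \ref{AK} and \ref{Ab} hold, and let $N$, $\alpha$ and the auxiliary subsample size satisfy (\ref{par}) in place of $n$, $\lambda$, $|\Znu|$. Then $E_\beta\le C\psi(\alpha)\sqrt L$ with probability at least $1-\delta$.}

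\begin{proof}
Use the norm $\|h\|_*^2=\|J_Sh\|^2+\alpha\|h\|_\K^2$ and put $\omega=\sqrt\alpha\,\psi(\alpha)$. Since $\beta\le b_0$, we have $h(x)^2\le b_0\Ni(\alpha)\|h\|_*^2$. Apply Lemma \ref{samp} as in Appendix A, now to the $N$ source points and to the chosen source points. This gives (\ref{iso}) and (\ref{nys}) for $a$, $\alpha$ and $\|\cdot\|_*$.

The two averages in $\tilde\Delta(h)=\frac1M\sum_jh(\tilde x_j')-\frac1N\sum_i\beta(\tilde x_i)h(\tilde x_i)$ have the same mean. So two applications of (\ref{hoef}), with (\ref{dim}) and the definition of $\alpha$, give $|\tilde\Delta(h)|\le C\omega\sqrt L\|h\|_*$. Each of these four events is taken at level $\delta/4$. Also, (\ref{index}) gives $\alpha|\langle\beta,h\rangle_\K|\le\tilde\varkappa\,\omega\|h\|_*$ for all $h\in\HK$.

For $v=\beta-\tilde P\beta$ and $h=\tilde\beta-\tilde P\beta$ we now have
\[
\|v\|_*^2\le C\alpha\langle\beta,v\rangle_\K,\qquad
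\tfrac12\|h\|_*^2\le a(h,h)=\tilde\Delta(h)-\alpha\langle\beta,h\rangle_\K+a(v,h).
\]
Hence $\sqrt\alpha\,E_\beta\le\|v\|_*+\|h\|_*\le C\omega\sqrt L$.
\end{proof}

\noindent\textbf{For fixed $M,N$ the coefficient $\overline C$ need not be bounded.}
On $X=\{(j,\sigma):j\in\mathbb Z,\ \sigma=\pm1\}$ let $\rho_S(j,\sigma)=2^{-|j|}/6$ and $\beta=\frac32\one_{j\ge0}$. Define $\HK$ by the orthonormal basis
\[
\one_{j\le0},\quad\operatorname{sign}j,\quad\sigma\one_{j=0},\quad
4^{-k}(\one_{j=k}-\one_{j>k}),\quad
e_k=\sigma\big(2^{-k}\one_{j=k}+2^{-7k}\one_{j=-k}\big)\qquad(k\ge1).
\]
In $L_{2,\rho_T}$ these functions form a complete orthogonal system with squared norms $\frac12,\frac12,\frac12,32^{-k},\frac128^{-k}$. They therefore diagonalize $J_T^*J_T$, and Assumption \ref{AK} holds with $\zeta(t)=t^{1/3}$. Assumption \ref{Ab} holds for any $\psi$, since $\beta$ lies in the span of the first two functions, which $J_S^*J_S$ maps onto itself. Let $y=\sigma2^{-j}$ for $j>0$, $y=0$ for $j=0$, and $y=\sigma$ for $j<0$. Then $f_q=\sum_kJ_Te_k$ lies outside $J_T\HK$ and satisfies Assumption \ref{Af} with $\varphi(t)=t^{1/3}$.

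Fix $M,N$ and $\delta<6^{-N}4^{-M}$, and draw the auxiliary samples independently of the others. With probability $6^{-N}4^{-M}$ all auxiliary points equal $(0,1)$. In that event (\ref{kulsif}) gives $\tilde\beta=(\one_{j\le0}+\sigma\one_{j=0})/(2+\alpha)\ge0$.

Put $b=1/(6+3\alpha)$, fix $\lambda=b\,2^{-15k}$ with $k$ large, and let $n,m,|\Znu|\to\infty$, so that (\ref{par}) eventually holds. In probability, $S^*WS$ and $S^*W\overline y$ converge in norm to their means, and $P\to I$ strongly because $J_T$ is injective. As the mean of $S^*WS$ is compact, $f^w$ converges to the Tikhonov solution for the measure $\tilde\beta\,d\rho_S$. Its coefficient at $e_k$ is
\[
\frac{b\,2^{-8k}}{b\,2^{-15k}+\lambda}=2^{7k-1}.
\]
The limiting error is thus at least $(2^{7k-1}-1)\|J_Te_k\|_\rho$, which is of order $2^{11k/2}$. The right-hand side of (\ref{final}) is of order $\overline C\lambda^{-1/3}$, that is, $\overline C\,2^{5k}$. So no constant $\overline C$ serves for all $k$.

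\end{document}
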